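\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Optimal Exp-concave Learning with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of learning with an exp-concave loss over a
$d$-dimensional convex set, when the loss may be unbounded and non-Lipschitz and
the data distribution is arbitrary. From $n>d$ samples the rate is $d/n$ in
expectation and $(d+\ln(d+1)\ln(1/\delta))/n$ with probability $1-\delta$. We
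also obtain the optimal rates for convex, model and sparse aggregation of
arbitrary densities in Kullback--Leibler divergence under misspecification. The
first two were known only for well-specified models. Our estimators for these two
problems run in polynomial time.
\end{abstract}

\section{Introduction}
Combining $M$ given probabilistic models into a mixture that predicts well under
log loss is a basic task in machine learning. It arises when language models are
interpolated, when forecasts are stacked, and when an investor learns a
growth-optimal portfolio from past returns. Two features are typical of these
applications. The data distribution is not itself a mixture of the models, and
the models disagree by enormous factors on rare outcomes.

Maximum likelihood cannot cope with the second feature. It may give probability
zero to an outcome that is missing from the sample, and its risk is then
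infinite. The usual remedy is to average the predictions of an online algorithm,
which costs a factor of $\ln n$ and gives a bound only in expectation. Sharper
analyses have long required bounded density ratios.

Recently, \citet{compton2026} removed this requirement for \emph{well-specified}
models. They showed that the optimal Kullback--Leibler (KL) risk at confidence
$1-\delta$ has order
\begin{equation}
\label{eq:rates}
\frac{M+\ln M\,\ln(1/\delta)}{n}
\qquad\text{or}\qquad
\frac{\ln M\,\ln(1/\delta)}{n},
\end{equation}
according to whether the truth is a mixture of the $M$ densities (convex
aggregation) or one of them (model aggregation). Their extensions to misspecified
models lose logarithmic factors, and their estimator for mixtures uses covers of
size exponential in $M$. This leaves open whether misspecification changes the
rates, and whether the first rate can be attained efficiently.

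We settle both questions. The rates \eqref{eq:rates} hold for every data
distribution and can be attained in polynomial time. For convex aggregation, the
only property of the log loss that the rate depends on is exp-concavity, so we
work in that generality.

To state the results we need some notation. Let $\Theta\subset\R^d$, $d\geq1$, be
compact and convex with nonempty interior. We observe iid samples
$X_1,\ldots,X_n$ from an unknown distribution $P$. The loss of $\theta$ on $x$ is
$-\ln f_\theta(x)$, where $f_\theta(x)\geq0$ is measurable in $x$. Our only
assumption is that
\begin{equation}
\label{eq:assumption}
\theta\mapsto f_\theta(x)\text{ is concave, continuous and not identically zero,
for every }x.
\end{equation}
An $\alpha$-exp-concave loss $\ell$ corresponds to $f=e^{-\alpha\ell}$, in which
case our bounds are divided by $\alpha$. Write $\E_X$ for the expectation over a
fresh $X\sim P$, fix an interior point $\theta_0$, and define the risk and the
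excess risk by
\[
R(\theta)=\E_X\ln\frac{f_{\theta_0}(X)}{f_\theta(X)},
\qquad
\Ex(\theta)=R(\theta)-\min_{u\in\Theta}R(u).
\]
These exist without any moment condition (Lemma~\ref{lem:numeraire}).

In the \emph{mixture setting}, $\Theta$ is the simplex on $M\geq2$ coordinates,
viewed in its affine hull so that $d=M-1$, and
$f_\theta=\sum_{a=1}^M\theta_ap_a$. If the $p_a$ are densities and some mixture
has finite divergence from $P$, then
\[
\Ex(\theta)=\KL(P\|f_\theta)-\min_u\KL(P\|f_u).
\]
The $p_a$ may equally be conditional densities or asset returns. Another instance
of \eqref{eq:assumption} is learning a quantum state under log loss, where
$f_\theta(x)=\mathrm{tr}(\theta x)$. Our contributions are as follows.
\begin{itemize}\setlength\itemsep{0em}
\item The posterior mean under a uniform prior has expected excess risk at most
$\ln(1+\frac{d}{n+1})$ (Theorem~\ref{thm:expectation}).
\item An average of tempered posterior means has excess risk at most
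$(2d+19\ln(16d)\ln(3/\delta))/n$ with probability $1-\delta$
(Theorem~\ref{thm:main}). For mixtures it can be computed in polynomial time.
\item Misspecified model aggregation has the second rate in \eqref{eq:rates}
(Theorem~\ref{thm:list}). Competing with $s$-sparse mixtures has the rate
$(s\ln(eM/s)+\ln M\ln(1/\delta))/n$ (Theorem~\ref{thm:sparse}).
\item All of these rates are optimal up to universal constants
(Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background: Online-to-Batch Conversion}
\label{sec:background}
For $\beta\in(0,1]$, the tempered posterior after $i$ samples and its mean are
\begin{equation}
\label{eq:posterior}
\pi_i(d\theta)\propto\prod_{k=1}^i f_\theta(X_k)^\beta\,d\theta,
\qquad
\hat\theta_i=\int_\Theta\theta\,\pi_i(d\theta).
\end{equation}
The mean is an interior point of $\Theta$. For $\beta=1$ this is the universal
portfolio of \citet{cover1991}, extended to exp-concave losses by
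\citet{hazan2007}. Its regret over $n\geq d$ rounds is $O(d\ln(en/d))$. Hence the
average of $\hat\theta_0,\ldots,\hat\theta_n$ has expected excess risk
$O(d\ln(en/d)/n)$.

This argument has two limitations. The logarithm is unavoidable in the regret, so
a better online algorithm does not remove it. In addition, the losses are
unbounded, so a small regret says nothing about the loss on outcomes that did not
occur. The high probability conversion of \citet{vdh2023}, for example, pays for
the range of the loss differences.

We will use one classical property of risk minimizers, familiar from log-optimal
investment \citep{bell1988,larsson2025}.
\begin{lemma}
\label{lem:numeraire}
At interior points $\theta$, the function $f_\theta$ is positive and $R(\theta)$
is finite. The risk attains a finite minimum at some $\theta^*\in\Theta$, and
\[
\E_X\frac{f_\theta(X)}{f_{\theta^*}(X)}\leq1\qquad\text{for all }\theta\in\Theta.
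\]
\end{lemma}
Thus ratios to $f_{\theta^*}$ have mean at most one, as likelihood ratios do, even
when the model is wrong.

\section{Leave-One-Out Bounds for Posterior Means}
We first replace the regret bound by a statement about a single prediction. It
helps to study ratios instead of their logarithms, and to think of them as the
returns of a challenger who bets on a competitor $u$ against the learner.
\begin{definition}
For $u\in\Theta$ and an interior point $\theta$, the \emph{return} of $u$ against
$\theta$ on the outcome $x$ is $f_u(x)/f_\theta(x)$.
\end{definition}
A single return can be very large. The next lemma shows that the total return
against leave-one-out posterior means is nevertheless small, on every data set.
\begin{lemma}
\label{lem:loo}
Fix $x_1,\ldots,x_n$ and let $\hat\theta^{(-k)}$ be the mean \eqref{eq:posterior}
computed from all of these points except $x_k$. For every $u\in\Theta$,
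\[
\sum_{k=1}^n\frac{f_u(x_k)}{f_{\hat\theta^{(-k)}}(x_k)}\leq n+\frac d\beta.
\]
\end{lemma}
Exchangeability turns this into our first result.
\begin{theorem}
\label{thm:expectation}
Let $\beta=1$. For every $P$, every $n\geq0$ and every $u\in\Theta$,
\[
\E\,\E_X\frac{f_u(X)}{f_{\hat\theta_n}(X)}\leq1+\frac d{n+1},
\qquad\text{and hence}\qquad
\E\,\Ex(\hat\theta_n)\leq\ln\Big(1+\frac d{n+1}\Big).
\]
\end{theorem}
Proofs are deferred to the appendix. When the $p_a$ are point masses,
\eqref{eq:posterior} is the add-$(1/\beta)$ estimator of a discrete distribution,
and Theorem~\ref{thm:expectation} is the classical bound for Laplace's rule
\citep{catoni2004,mourtada2022}. The theorem says that the same bound, with the
same constant, holds for every problem of the same dimension.

Markov's inequality now gives an excess risk of $d/(n\delta)$ with probability
$1-\delta$. Our next goal is the correct dependence on $\delta$.

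\section{Main Estimator: TAP}
Our estimator, the Tail-Averaged Posterior mean (TAP), is shown in
Algorithm~\ref{alg:tap}. We take $n=2m$, discarding one sample if necessary. The
analysis has three steps. We bound the wealth of the challenger, convert this
into a bound on a truncated risk, and then show that the truncation loses nothing.

\begin{algorithm}[tb]
\caption{TAP: Tail-Averaged Posterior mean}
\label{alg:tap}
\begin{algorithmic}
\STATE {\bfseries Input:} $X_1,\ldots,X_{2m}$ and $\beta\in(0,1]$
\FOR{$i=m,\ldots,2m-1$}
\STATE Compute the mean $\hat\theta_i$ in \eqref{eq:posterior}
\ENDFOR
\STATE \textbf{Return} $\bar\theta=\frac1m\sum_{i=m}^{2m-1}\hat\theta_i$
\end{algorithmic}
\end{algorithm}

\subsection{Betting Backward in Time}
Suppose the challenger starts with one unit and, in each round of the second half
of the sample, stakes half of the current wealth on $u$. Lemma~\ref{lem:loo} does
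not control the next return given the past. It does control it given the future
and the unordered set of samples up to the present. In reverse time the game is
therefore nearly fair.
\begin{lemma}
\label{lem:backward}
Fix $u\in\Theta$ and let $y_i=f_u(X_i)/f_{\hat\theta_{i-1}}(X_i)$. Then
\[
\E\prod_{i=m+1}^{2m}\frac{1+y_i}2\leq2^{d/(2\beta)}.
\]
\end{lemma}
The bound does not depend on $n$ because only the second half of the sample is
used for betting.

\subsection{From Wealth to a Truncated Risk}
The challenger never loses more than half of the wealth in a round, so the
reciprocal of each factor is bounded. This allows a martingale argument in
forward time. For $\eta\in(0,1]$ and $y\geq0$ define
\[
\phi_\eta(y)=\frac2\eta\left(1-\Big(\frac2{1+y}\Big)^{\eta}\right).
\]
\begin{lemma}
\label{lem:forward}
Let $X_1,\ldots,X_m$ be iid from $P$, and let $\theta_1,\ldots,\theta_m$ be
interior points such that $\theta_i$ depends only on $X_1,\ldots,X_{i-1}$. Let
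$\bar\theta$ be their average. Fix $u\in\Theta$, $\eta\in(0,1]$ and $t>0$, and put
$W=\prod_{i=1}^m\frac12(1+f_u(X_i)/f_{\theta_i}(X_i))$. With probability at least
$1-e^{-t}$,
\[
\E_X\,\phi_\eta\Big(\frac{f_u(X)}{f_{\bar\theta}(X)}\Big)
\leq\frac2m\Big(\ln W+\frac t\eta\Big).
\]
\end{lemma}
Since $\phi_\eta\leq2/\eta$, it cannot dominate the logarithm everywhere. It does
so on a range that is exponentially long in $1/\eta$.
\begin{lemma}
\label{lem:pointwise}
Let $D\geq4$ and $\eta=1/(4\ln D)$. For all $y\in[0,D]$,
\[
\ln y\leq\tfrac34\phi_\eta(y)+\tfrac14\phi_1(y)\leq\phi_\eta(y).
\]
\end{lemma}
The middle expression will be needed in Section~\ref{sec:list}.

\subsection{Removing the Truncation}
It remains to bound the return of $\theta^*$ on every outcome, including those
that were never observed. Let
\[
r_i=\max_{\theta\in\Theta}\sum_{k=1}^i\ln\frac{f_\theta(X_k)}{f_{\theta^*}(X_k)}
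\]
be the log likelihood ratio statistic of $\theta^*$. When $r_i$ is small, the
posterior mean protects us against $\theta^*$ on all outcomes at once.
\begin{lemma}
\label{lem:domination}
For all $i$ and $x$, we have
$f_{\theta^*}(x)\leq(d+1+\beta r_i)\,f_{\hat\theta_i}(x)$.
\end{lemma}
The statistic $r_i$ will appear only inside a logarithm. A crude bound is
therefore enough, as long as it does not grow with $i$.
\begin{lemma}
\label{lem:lr}
For all $i$, we have $\E\,e^{r_i/8}\leq2^d$.
\end{lemma}
Combining the three steps gives our main result.
\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$, $t=\ln(3/\delta)$ and $\beta\in(0,1]$. For every $P$, with
probability at least $1-\delta$, the output of TAP satisfies
\[
\Ex(\bar\theta)\leq\frac{2d/\beta+18\,t\ln\big(8(d+\beta t)\big)}n.
\]
In particular, $\beta=\min(1,d/t)$ gives
\[
\Ex(\bar\theta)\leq\frac{2d+19\ln(16d)\ln(3/\delta)}n.
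\]
\end{theorem}

\paragraph{Unknown Confidence Level.}
The choice $\beta=1$ does not depend on $\delta$. Since $t\ln(1+d/t)\leq d$, it
gives $\Ex(\bar\theta)\leq(20d+18t\ln(8t))/n$ at every confidence level.
\citet{mourtada2025} shows that this order is optimal among
confidence-independent estimators, already for discrete distributions.

\paragraph{Computation.}
The posteriors are log-concave, so their means can be estimated by sampling, as
\citet{kalai2002} do for the universal portfolio. The cost does not depend on the
density ratios.
\begin{proposition}
\label{prop:computation}
In the mixture setting, there is a randomized algorithm that performs
$\mathrm{poly}(M,n,\ln(1/\delta))$ real operations on the values $p_a(X_i)$ and,
with probability at least $1-\delta$, returns $\theta'$ with
$R(\theta')\leq R(\bar\theta)+2/n$.
\end{proposition}

\section{Extensions}
In this section we work in the mixture setting, and $C$ and $c$ denote positive
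universal constants.

\subsection{Competing with a Finite List}
\label{sec:list}
Suppose we only wish to compete with a list of mixtures $u_1,\ldots,u_J$, at a
price of $\ln J$ instead of $M$. We assume that the list contains the $M$ vertices
of the simplex. Model aggregation is the case $J=M$.

Here the wealth is easy to control. The Soft-Bayes update \citep{orseau2017} keeps
the wealth of every challenger at most $J$, so Lemma~\ref{lem:forward} applies.
The difficulty is that Lemma~\ref{lem:domination} has no analogue. Mixing in a
$1/n$ fraction of the uniform weights would bound all returns by $nM$, but this
costs $\ln n\,\ln(1/\delta)/n$.

We instead hedge toward each candidate by an amount inversely proportional to its
estimated disadvantage. A candidate that is nearly as good as the learner is cheap
to hedge toward. One that is much worse receives little protection, but its
disadvantage pays for the resulting logarithm. Algorithm~\ref{alg:list} gives the
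details, with $z^+=\max(z,0)$.

\begin{algorithm}[tb]
\caption{Hedged aggregation of a list}
\label{alg:list}
\begin{algorithmic}
\STATE {\bfseries Input:} $X_1,\ldots,X_{2m}$, candidates $u_1,\ldots,u_J$, and $\delta$
\STATE $\varepsilon=\ln(4J/\delta)/m$, and $w_j=1/J$ for all $j$
\FOR{$i=1,\ldots,m$}
\STATE $\theta_i=\sum_jw_ju_j$
\STATE $w_j\leftarrow\frac12w_j\big(1+f_{u_j}(X_i)/f_{\theta_i}(X_i)\big)$ for all $j$
\ENDFOR
\STATE $\bar\theta=\frac1m\sum_{i=1}^m\theta_i$
\FOR{$j=1,\ldots,J$}
\STATE $\hat\gamma_j=\frac1m\sum_{i=m+1}^{2m}\xi_j(X_i)$, where
$\xi_j=(f_{\bar\theta}-f_{u_j})/(f_{\bar\theta}+f_{u_j})$
\STATE $\lambda_j=\varepsilon/(\varepsilon+\hat\gamma_j^+)$
\STATE $h_j=(1-\lambda_j)\bar\theta+\lambda_j(\bar\theta+u_j)/2$
\ENDFOR
\STATE For $a=1,\ldots,M$, let $j(a)$ maximize the $a$-th coordinate of $h_j$
\STATE \textbf{Return} $\tilde\theta=\frac1M\sum_{a=1}^Mh_{j(a)}$
\end{algorithmic}
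\end{algorithm}

\begin{theorem}
\label{thm:list}
For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the
output of Algorithm~\ref{alg:list} satisfies
\[
R(\tilde\theta)\leq\min_{j\leq J}R(u_j)+C\,\frac{\ln J+\ln M\,\ln(4/\delta)}n.
\]
\end{theorem}
The algorithm is deterministic and uses $O(nJM)$ operations. For $J=M$ it attains
the second rate in \eqref{eq:rates}.

\subsection{Sparse Mixtures}
Let $\Theta_s$ be the set of weight vectors with at most $s$ nonzero coordinates.
We can run TAP on each face of the simplex with $s$ vertices and then pass the
results to Algorithm~\ref{alg:list}.
\begin{theorem}
\label{thm:sparse}
For $1\leq s\leq M$, $n\geq4$ and $\delta\in(0,1)$, there is an estimator
$\tilde\theta$ such that for every $P$, with probability at least $1-\delta$,
\[
R(\tilde\theta)\leq\min_{\theta\in\Theta_s}R(\theta)
+C\,\frac{s\ln(eM/s)+\ln M\,\ln(8/\delta)}n.
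\]
\end{theorem}

\subsection{Matching Lower Bounds}
These rates cannot be improved, even if the model is well specified and the
estimator may return any distribution.
\begin{theorem}
\label{thm:lower}
Let $1\leq s\leq\min(M,n)$ and $e^{-n}\leq\delta<1/6$. There are $M$ distributions
on $\{0,\ldots,M\}$ with the following property. For every possibly randomized
estimator $Q$, there is an $s$-sparse mixture $P$ of them such that
\[
\Pr\left(\KL(P\|Q)\geq c\,\frac{s\ln(eM/s)+\ln M\,\ln(1/\delta)}n\right)>\delta.
\]
\end{theorem}
The cases $s=1$ and $s=M$ are known \citep{mourtada2025,vdh2025}. We include a
short proof that covers all $s$. Taking $s=M=d+1$ shows that
Theorems~\ref{thm:expectation} and~\ref{thm:main} give the minimax rates under
\eqref{eq:assumption} for $n>d$ and $\delta$ in this range.

\section{Related Work}
For exp-concave losses, the factor $\ln n$ was removed in expectation by
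\citet{koren2015} and \citet{gonen2018}. High probability bounds were given by
\citet{mehta2017}, \citet{vdh2023} and \citet{puchkin2023}, the last of order
$(d+\ln(1/\delta))/n$. Each of these results needs some form of boundedness,
smoothness or Lipschitz continuity. Theorem~\ref{thm:lower} shows that without
such conditions the factor $\ln(d+1)$ in the deviation term is necessary.

In density aggregation, the progressive mixture rule attains $\ln M/n$ for model
aggregation in expectation \citep{yang1999,catoni2004}, but its deviations are
suboptimal \citep{audibert2007,compton2026}. Guarantees for maximum likelihood
over mixtures rely on bounded ratios \citep{li1999,dalalyan2018}. The closest work
is that of \citet{compton2026}, who prove \eqref{eq:rates} and the rate $M/n$ in
expectation for well-specified models, using local Hellinger entropy and ratio
covers. For discrete distributions, \citet{mourtada2025} attained the optimal rate
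by smoothing with a parameter that depends on $\delta$. Our choice of $\beta$
extends that rule.

Several of our tools come from earlier work. The dilation in the proof of
Lemma~\ref{lem:main} is the one that \citet{blum1999} use to bound regret, here
applied infinitesimally. The harmonic mean formula for leave-one-out predictive
densities is standard in Bayesian computation \citep{gelfand1992}. Passing from a
leave-one-out bound to a high probability bound through suffix averaging, a
reverse martingale and a forward martingale is due to \citet{adenali2023}, who
treat bounded losses in the realizable case. Comparing the learner with the
midpoint between itself and a competitor is the shifted loss of \citet{vdh2023}.
Midpoints are also classical in the analysis of maximum likelihood
\citep{vandegeer2000}, and we use them in that way in Lemma~\ref{lem:lr}. For a
single bet on independent e-values, \citet{ming2026} prove a sharp tail bound for
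the statistic in that lemma.

\section{Conclusions}
Exp-concavity alone gives an excess risk of order
$(d+\ln(d+1)\ln(1/\delta))/n$, and no better bound holds in general. For density
aggregation in KL divergence, misspecification therefore changes the optimal rates
by at most a constant factor. We do not know whether a single posterior mean
satisfies Theorem~\ref{thm:main} without averaging. Our implementation of TAP has
a running time of high polynomial degree, and our sparse estimator enumerates all
supports, so faster methods would also be of interest.

\appendix

\section{Proofs}

\subsection{Main Lemma}
We use the following fact twice. For $y\geq0$ and $0<\epsilon\leq1/2$, concavity
of the logarithm gives
\begin{equation}
\label{eq:monotone}
-2\ln2\leq\frac{\ln(1+\epsilon(y-1))}\epsilon\ \uparrow\ y-1
\qquad\text{as }\epsilon\downarrow0.
\end{equation}
Lemmas~\ref{lem:loo} and~\ref{lem:domination} both follow from the next inequality.
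\begin{lemma}
\label{lem:main}
Let $g_1,\ldots,g_n:\Theta\to[0,\infty)$ be concave, continuous and positive in
the interior. Let $b_1,\ldots,b_n>0$ and
$\pi(d\theta)\propto\prod_kg_k(\theta)^{b_k}d\theta$. For every $u\in\Theta$,
\[
\sum_{k=1}^nb_k\,\E_{\theta\sim\pi}\left[\frac{g_k(u)}{g_k(\theta)}-1\right]\leq d.
\]
\end{lemma}
\begin{proof}
Let $Z=\int_\Theta\prod_kg_k^{b_k}\,d\theta\in(0,\infty)$ and
$y_k(\theta)=g_k(u)/g_k(\theta)$. The map
$\theta\mapsto(1-\epsilon)\theta+\epsilon u$ sends $\Theta$ into itself and has
Jacobian $(1-\epsilon)^d$. Using concavity in the second step,
\begin{align*}
Z&\geq(1-\epsilon)^d\int_\Theta\prod_k
g_k\big((1-\epsilon)\theta+\epsilon u\big)^{b_k}d\theta\\
&\geq(1-\epsilon)^d\,Z\;\E_\pi\prod_k\big(1+\epsilon(y_k-1)\big)^{b_k}.
\end{align*}
Cancel $Z$, take logarithms and apply Jensen's inequality to obtain
\[
\sum_kb_k\,\E_\pi\ln\big(1+\epsilon(y_k-1)\big)\leq-d\ln(1-\epsilon).
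\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$. The claim follows from
\eqref{eq:monotone} and monotone convergence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:numeraire}}
\begin{proof}
Let $\theta$ be an interior point. Since $\Theta$ is bounded, there is
$\lambda>0$ such that $\theta\in\lambda u+(1-\lambda)\Theta$ for all
$u\in\Theta$. Concavity and nonnegativity give $f_\theta(x)\geq\lambda f_u(x)$ for
all $u$ and $x$. Thus $f_\theta>0$. Applying this at $\theta_0$ as well, we see
that the integrand defining $R$ is bounded below uniformly on $\Theta$, and is
bounded at each interior point. By Fatou's lemma $R$ is lower semicontinuous, so
it attains a finite minimum at some $\theta^*$. In particular
$f_{\theta^*}(X)>0$ almost surely.

Now fix any $\theta\in\Theta$ and put $g=f_\theta/f_{\theta^*}$. By concavity,
\[
\E_X\ln\big(1+\epsilon(g-1)\big)
\leq R(\theta^*)-R\big((1-\epsilon)\theta^*+\epsilon\theta\big)\leq0.
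\]
Dividing by $\epsilon$ and using \eqref{eq:monotone} gives $\E_Xg\leq1$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:loo} and Theorem~\ref{thm:expectation}}
\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Write $g_k(\theta)=f_\theta(x_k)$. Let $\pi$ be the tempered posterior given all
$n$ points, and let $\E_{-k}$ be the expectation under the one that omits $x_k$.
The function $v^{\beta-1}$ is convex, while $v^\beta$ and $g_k$ are concave. Three
applications of Jensen's inequality give
\[
\E_\pi\frac1{g_k}
=\frac{\E_{-k}\,g_k^{\beta-1}}{\E_{-k}\,g_k^{\beta}}
\geq\frac{(\E_{-k}\,g_k)^{\beta-1}}{(\E_{-k}\,g_k)^{\beta}}
=\frac1{\E_{-k}\,g_k}
\geq\frac1{g_k(\hat\theta^{(-k)})}.
\]
Multiply by $g_k(u)$, sum over $k$, and apply Lemma~\ref{lem:main} with
$b_k=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expectation}]
Apply Lemma~\ref{lem:loo} to the $n+1$ iid points $X_1,\ldots,X_n,X$. All terms of
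the sum have the same expectation, which proves the first claim. For the second,
take $u=\theta^*$ and use Jensen's inequality twice:
\[
\E\,\Ex(\hat\theta_n)
\leq\E\ln\E_X\frac{f_{\theta^*}(X)}{f_{\hat\theta_n}(X)}
\leq\ln\Big(1+\frac d{n+1}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:backward}}
\begin{proof}
Let $H_i=\prod_{j=i}^{2m}(1+y_j)/2$, with $H_{2m+1}=1$. For $j>i$ the mean
$\hat\theta_{j-1}$ is symmetric in $X_1,\ldots,X_i$, and hence so is $H_{i+1}$.
Swapping $X_i$ with $X_k$, for $k\leq i$, preserves the law of the sample and
leaves $H_{i+1}$ unchanged. It turns $y_i$ into the $k$-th term of the sum in
Lemma~\ref{lem:loo} for the points $X_1,\ldots,X_i$. Averaging over $k$ gives
\[
\E[y_iH_{i+1}]\leq\Big(1+\frac d{\beta i}\Big)\E H_{i+1},
\qquad\text{so}\qquad
\E H_i\leq\Big(1+\frac d{2\beta i}\Big)\E H_{i+1}.
\]
Therefore
$\E H_{m+1}\leq\exp\big(\frac d{2\beta}\sum_{i=m+1}^{2m}\frac1i\big)
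\leq2^{d/(2\beta)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forward}}
\begin{proof}
For interior $\theta$ let
\[
b(\theta)=\E_X\left(\frac{2f_\theta(X)}{f_\theta(X)+f_u(X)}\right)^{\eta}\in(0,2].
\]
For $a\geq0$, the map $v\mapsto(2v/(v+a))^\eta$ is concave and nondecreasing on
$(0,\infty)$. Hence $b$ is concave.

The variable $W^{-\eta}/\prod_ib(\theta_i)$ is a product of $m$ nonnegative
factors, each with conditional mean one given the past. By Markov's inequality it
is at most $e^t$ with probability at least $1-e^{-t}$. On this event,
\[
m\big(1-b(\bar\theta)\big)
\leq\sum_{i=1}^m\big(1-b(\theta_i)\big)
\leq-\sum_{i=1}^m\ln b(\theta_i)
\leq\eta\ln W+t.
\]
It remains to note that
$\E_X\phi_\eta(f_u/f_{\bar\theta})=\frac2\eta(1-b(\bar\theta))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pointwise}}
\begin{proof}
Put $v=\ln\frac{1+y}2$, so that $\phi_\eta(y)=2\int_0^ve^{-\eta w}dw$. For either
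sign of $v$ this is nonincreasing in $\eta$. Thus $\phi_1\leq\phi_\eta$, which is
the second inequality.

For $y\leq1$ the first inequality follows from
$\ln y\leq2(y-1)/(y+1)=\phi_1(y)$. For $y\in[1,D]$, both sides vanish at $y=1$,
and we compare their derivatives in $v$. Let $a=e^{-v}\in[1/D,1]$. The derivative
of $\ln y=\ln(2e^v-1)$ is $2/(2-a)\leq1+a$. The derivative of
$\frac34\phi_\eta+\frac14\phi_1$ is $\frac32a^\eta+\frac12a$. It therefore
suffices to show that $a^\eta\geq(2+a)/3$ on $[1/D,1]$. The left side is concave
and the right side is affine, so we check the endpoints. Equality holds at $a=1$,
and at $a=1/D$ we have $e^{-1/4}\geq3/4\geq(2+1/D)/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:domination}}
\begin{proof}
Apply Lemma~\ref{lem:main} with $u=\theta^*$ to the functions
$\theta\mapsto f_\theta(X_k)$, $k\leq i$, with exponent $\beta$, together with
$\theta\mapsto f_\theta(x)$ with exponent one. The resulting measure is
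$\pi'(d\theta)\propto f_\theta(x)\pi_i(d\theta)$, and the lemma reads
\[
\frac{f_{\theta^*}(x)}{\E_{\pi_i}f_\theta(x)}-1
+\beta\,\E_{\pi'}\sum_{k=1}^i
\left(\frac{f_{\theta^*}(X_k)}{f_\theta(X_k)}-1\right)\leq d.
\]
Since $y-1\geq\ln y$, the sum is at least $-r_i$ for every interior $\theta$.
Finally, $\E_{\pi_i}f_\theta(x)\leq f_{\hat\theta_i}(x)$ by concavity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lr}}
\begin{proof}
Let $g_\theta=f_\theta/f_{\theta^*}$ and
$\psi(\theta)=i\,(1-\E_X\sqrt{g_\theta})$. By Lemma~\ref{lem:numeraire} we have
$\E_Xg_\theta\leq1$, and so $\psi\geq0$. Define
\[
L(\theta)=\sum_{k=1}^i\ln g_\theta(X_k),
\qquad
G(\theta)=\sum_{k=1}^i\ln\frac{1+g_\theta(X_k)}2.
\]
For $g\geq0$ we have the identity
\[
1+2(1-\sqrt g)+\frac{g-1}2-\frac2{1+g}=\frac{(1-\sqrt g)^4}{2(1+g)}\geq0,
\]
and hence $\E_X[2/(1+g_\theta)]\leq1+2(1-\E_X\sqrt{g_\theta})$. By independence,
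\begin{equation}
\label{eq:moments}
\E e^{L(\theta)/2}\leq e^{-\psi(\theta)},
\qquad
\E e^{-G(\theta)/4}\leq\big(\E e^{-G(\theta)}\big)^{1/4}\leq e^{\psi(\theta)/2}.
\end{equation}
Consider the following integrals over $\Theta$:
\[
I=\int e^{-\psi},\qquad U=\int e^{L/2},\qquad
V=\int e^{G/4},\qquad V'=\int e^{-G/4-2\psi}.
\]
By \eqref{eq:moments}, $\E U\leq I$ and $\E V'\leq I$. By the Cauchy--Schwarz
inequality, $I^2\leq VV'$.

Let $\theta'$ maximize $L$, so that $L(\theta')=r_i$. The function $L$ is concave
and satisfies $L(\frac{\theta^*+\theta}2)\geq G(\theta)$. Thus
\[
L\Big(\frac{\theta'}2+\frac{\theta^*+\theta}4\Big)\geq\frac{r_i+G(\theta)}2.
\]
The argument on the left is an affine map of $\Theta$ into itself with Jacobian
$4^{-d}$. Therefore
\[
U\geq4^{-d}e^{r_i/4}\,V\geq4^{-d}e^{r_i/4}\,I^2/V'.
\]
Rearranging and using the Cauchy--Schwarz inequality once more, we get
$\E e^{r_i/8}\leq2^d\,\E\sqrt{UV'}/I\leq2^d$.
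\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $D=8(d+\beta t)$ and $\eta=1/(4\ln D)$. Let $W$ be the product in
Lemma~\ref{lem:backward} for $u=\theta^*$, and let
$\bar r=\frac1m\sum_{i=m}^{2m-1}r_i$. Each of the following events has probability
at least $1-e^{-t}$:
\begin{align}
\ln W&\leq\frac{d\ln2}{2\beta}+t,\label{eq:e1}\\
\E_X\phi_\eta(f_{\theta^*}/f_{\bar\theta})&\leq\frac2m(\ln W+4t\ln D),\label{eq:e2}\\
\bar r&\leq8(d\ln2+t).\label{eq:e3}
\end{align}
For \eqref{eq:e1}, use Lemma~\ref{lem:backward} and Markov's inequality. For
\eqref{eq:e2}, apply Lemma~\ref{lem:forward} to the second half of the sample,
conditionally on the first. For \eqref{eq:e3}, convexity and Lemma~\ref{lem:lr}
give $\E e^{\bar r/8}\leq2^d$, and we use Markov's inequality again. All three
hold with probability at least $1-\delta$, and we work on this event.

By concavity, Lemma~\ref{lem:domination} and Jensen's inequality, every $x$
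satisfies
\[
f_{\bar\theta}(x)
\geq\frac1m\sum_{i=m}^{2m-1}\frac{f_{\theta^*}(x)}{d+1+\beta r_i}
\geq\frac{f_{\theta^*}(x)}{d+1+\beta\bar r}
\geq\frac{f_{\theta^*}(x)}D.
\]
The last step uses \eqref{eq:e3} and $d+1+8d\ln2\leq8d$. So
Lemma~\ref{lem:pointwise} applies to $y=f_{\theta^*}(x)/f_{\bar\theta}(x)$ for
every $x$. With \eqref{eq:e1} and \eqref{eq:e2} we obtain
\[
\Ex(\bar\theta)=\E_X\ln\frac{f_{\theta^*}}{f_{\bar\theta}}
\leq\frac4n\Big(\frac{d\ln2}{2\beta}+t+4t\ln D\Big)
\leq\frac{2d/\beta+18t\ln D}n,
\]
because $\ln D\geq2$. If $\beta=\min(1,d/t)$, then $d/\beta\leq d+t$ and
$D\leq16d$. The second claim follows from $2\leq\ln(16d)$.
\end{proof}

\section{Details of the Extensions}

\subsection{Proof of Theorem~\ref{thm:list}}
\begin{proof}
Let $t=\ln(4/\delta)$, so that $m\varepsilon=\ln J+t\geq1$. Fix an index $j^*$
minimizing $R(u_j)$. We may assume that this risk is finite.

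The update of the weights preserves $\sum_jw_j=1$, because
$\sum_jw_jf_{u_j}=f_{\theta_i}$. The weights stay positive and the list contains
the vertices, so each $\theta_i$ is interior. The wealth $W$ of
Lemma~\ref{lem:forward} for $u=u_j$ is $J$ times the final value of $w_j$. It is
therefore at most $J$.

Write $y_j=f_{u_j}/f_{\bar\theta}$ and $\gamma_j=\E_X\xi_j$. Then $|\xi_j|\leq1$,
$1+\xi_j=2/(1+y_j)$ and $\phi_1(y_j)=-2\xi_j$.

\emph{Step 1: three events.}
Apply Lemma~\ref{lem:forward} to each $u_j$ with $\eta=1/2$ and with $t+\ln J$ in
place of $t$. With probability at least $1-e^{-t}$, we have
$\E_X\phi_{1/2}(y_j)\leq6\varepsilon$ for all $j$. For $|\xi|\leq1$,
\[
1+\frac\xi2-\sqrt{1+\xi}=\frac{\xi^2}{2(1+\sqrt{1+\xi})^2}\geq\frac{\xi^2}{12}.
\]
Hence $\phi_{1/2}(y_j)=4(1-\sqrt{1+\xi_j})\geq-2\xi_j+\xi_j^2/3$, and
\begin{equation}
\label{eq:variance}
\E_X\xi_j^2\leq6\gamma_j+18\varepsilon,
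\qquad\text{so that}\qquad\gamma_j\geq-3\varepsilon.
\end{equation}

Next, condition on the first half of the sample and apply Bernstein's inequality
to the second half. With probability at least $1-2e^{-t}$, we have
$|\hat\gamma_j-\gamma_j|\leq(2\varepsilon\,\E_X\xi_j^2)^{1/2}+2\varepsilon$ for all
$j$. By \eqref{eq:variance} the right side is at most
$\gamma_j^+/2+14\varepsilon$. Thus $\gamma_j\leq2\hat\gamma_j^++28\varepsilon$ and
$\hat\gamma_j^+\leq\frac32\gamma_j^++14\varepsilon$, which give
\begin{equation}
\label{eq:lambda}
\lambda_j\gamma_j\leq28\varepsilon,
\qquad
1/\lambda_j\leq15(1+\gamma_j^+/\varepsilon).
\end{equation}

Finally, for integers $k\geq1$ let $D_k=30Me^{k+1}$ and $\eta_k=1/(4\ln D_k)$.
Apply Lemma~\ref{lem:forward} to $u_{j^*}$ with $\eta_k$ and $t+k$. With
probability at least $1-e^{-t}$,
\begin{equation}
\label{eq:scales}
\E_X\phi_{\eta_k}(y_{j^*})\leq\frac2m\big(\ln J+4(t+k)\ln D_k\big)
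\qquad\text{for all }k\geq1.
\end{equation}
We work on the intersection of the three events, which has probability at least
$1-\delta$.

\emph{Step 2: the cost of hedging.}
Let $z=f_{\bar\theta}/f_{\tilde\theta}$. Convexity of $v\mapsto1/v$ gives
\[
\frac{f_{\bar\theta}}{f_{h_j}}\leq1-\lambda_j+\lambda_j\frac2{1+y_j}
=1+\lambda_j\xi_j.
\]
Since $\tilde\theta$ is an average of points $h_j$, the same convexity and
\eqref{eq:lambda} yield
\begin{equation}
\label{eq:cost}
\E_Xz\leq1+28\varepsilon.
\end{equation}

\emph{Step 3: the benefit of hedging.}
From now on we drop the index $j^*$ from $u,h,y,\gamma,\lambda$. Let
$k=1+\lfloor\ln(1+\gamma^+/\varepsilon)\rfloor$. By the choice of $j(a)$, we have
$\tilde\theta\geq h/M\geq\lambda u/(2M)$ in every coordinate. With
\eqref{eq:lambda} this shows that, at every $x$,
\[
yz=\frac{f_u}{f_{\tilde\theta}}\leq\frac{2M}\lambda\leq30Me^k=\frac{D_k}e.
\]
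Let $\Phi=\frac34\phi_{\eta_k}+\frac14\phi_1$, which is increasing. We claim that
\[
\ln(yz)\leq\Phi(y)+z-1.
\]
Where $y\leq D_k$, this follows from Lemma~\ref{lem:pointwise} and
$\ln z\leq z-1$. Where $y>D_k$, we have
$\ln(yz)\leq\ln D_k-1\leq\Phi(D_k)-1\leq\Phi(y)+z-1$.

\emph{Step 4: conclusion.}
Take expectations in the claim and use \eqref{eq:scales} and \eqref{eq:cost}:
\[
R(\tilde\theta)-R(u)
\leq\frac{3\ln J}{2m}+\frac{6(t+k)\ln D_k}m-\frac\gamma2+28\varepsilon.
\]
Since $\ln D_k\leq\ln M+6k$ and $M\leq J$, we have
$(t+k)\ln D_k\leq t\ln M+12k^2m\varepsilon$. By \eqref{eq:variance} and the
definition of $k$, we also have
$\gamma\geq\gamma^+-3\varepsilon\geq(e^{k-1}-4)\varepsilon$. Therefore
\[
R(\tilde\theta)-R(u)
\leq\frac{6t\ln M}m+\Big(32+72k^2-\frac{e^{k-1}}2\Big)\varepsilon.
\]
The coefficient of $\varepsilon$ is bounded above uniformly in $k$, which proves
the theorem.
\end{proof}

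\subsection{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
Discard at most three samples so that $4$ divides $n$. Use the first half to run
TAP on each face with $s$ vertices, tuned as in Theorem~\ref{thm:main} for
$d=s-1$ and failure probability $\delta/2$. If $s=1$, or if all functions of a
face vanish at a sample point, return the barycenter of that face instead.

We may assume that $\min_{\Theta_s}R$ is finite. Fix a face on which the minimum
is attained. Its functions do not all vanish at $X$, almost surely, so
\eqref{eq:assumption} holds on this face after a null set is removed. By
Theorem~\ref{thm:main}, with probability at least $1-\delta/2$ its output has risk
at most
\[
\min_{\Theta_s}R+\frac{4s+38\ln(16s)\ln(6/\delta)}n.
\]
No guarantee is needed for the other faces.

Now run Algorithm~\ref{alg:list} on the second half with failure probability
$\delta/2$. The list consists of all these outputs and the vertices, so
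$\ln J\leq\ln\big(\binom Ms+M\big)\leq s\ln(eM/s)+\ln2$. The result follows from
Theorem~\ref{thm:list}, applied conditionally on the first half.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
It suffices to prove each of the two terms separately and then use the
construction that gives the larger one. In both constructions we draw $P$ at
random. A lower bound on the average failure probability implies the same bound
for some fixed $P$. We write $e_a$ for the point mass at $a$.

\emph{The deviation term.}
This is the construction of \citet{mourtada2025} and \citet{vdh2025}. Let
$\rho=1-\delta^{1/(2n)}\geq\ln(1/\delta)/(4n)$ and $p_a=(1-\rho)e_0+\rho e_a$. Take
$P=p_a$ with $a$ uniform. With probability $\sqrt\delta$ the sample consists of
zeros, and given this event $Q$ is independent of $a$. At least half of the
indices $a$ satisfy
\[
Q(a)\leq\frac{1-Q(0)}{\lfloor M/2\rfloor+1}\leq\frac{1-Q(0)}{\sqrt M}.
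\]
For these indices,
\[
\KL(p_a\|Q)\geq(1-\rho)\ln\frac{1-\rho}{Q(0)}+\rho\ln\frac\rho{1-Q(0)}
+\frac\rho2\ln M\geq\frac\rho2\ln M.
\]
This happens with probability at least $\sqrt\delta/2>\delta$.

\emph{The complexity term.}
If $M<256$, this term is at most a constant times the deviation term. Otherwise
let $s'=\min(s,\lfloor M/256\rfloor)$, $B=\lfloor M/s'\rfloor\geq256$,
$\rho=1/(2n)$ and $p_a=(1-s'\rho)e_0+s'\rho e_a$. Take $s'$ disjoint blocks of $B$
nonzero symbols, and choose one symbol uniformly and independently in each block.
Let $P$ be the uniform mixture of the corresponding $p_a$.

Each chosen symbol has mass $\rho$, so it is absent from the sample with
probability at least $1/2$. Given a sample that misses a block, the chosen symbol
of that block is still uniform. Write
\[
\KL(P\|Q)=\sum_x\Big(P(x)\ln\frac{P(x)}{Q(x)}-P(x)+Q(x)\Big),
\]
which is a sum of nonnegative terms. A block with chosen symbol $a$ and total
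$Q$-mass $q\rho$ contributes $\kappa=\rho\,(\ln(\rho/Q(a))-1+q)$.

If $q\geq\sqrt B$, then $\kappa\geq\rho(q-1-\ln q)\geq\frac\rho2\ln B$. If
$q<\sqrt B$, then at least three quarters of the symbols in the block have
$Q$-mass at most $\rho B^{-1/4}$. When $a$ is one of them,
$\kappa\geq\rho(\frac14\ln B-1)\geq\frac\rho{16}\ln B$. So each block has
$\kappa\geq\frac\rho{16}\ln B$ with probability at least $3/8$. The fraction of
such blocks lies in $[0,1]$, so it is at least $1/4$ with probability at least
$1/6$. On that event,
\[
\KL(P\|Q)\geq\frac{s'\ln B}{128n}\geq c\,\frac{s\ln(eM/s)}n,
\]
because $s'\geq s/512$ and $B\geq\max(256,M/(2s))$.
\end{proof}

\section{Computing TAP}
We use two known results.
\begin{enumerate}
\item A nonnegative random variable $Y$ with a log-concave density satisfies
$\E Y^2\leq2(\E Y)^2$ \citep{karlin1961}.
\item Suppose a convex body in $\R^k$ contains a ball of radius $\rho_1$ and lies
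in a ball of radius $\rho_2$. Then hit-and-run, started at the center of the first
ball, is within total variation distance $\zeta$ of the uniform distribution after
$\mathrm{poly}(k,\rho_2/\rho_1,\ln(1/\zeta))$ steps \citep{lovasz2006}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:computation}]
Suppose first that we can sample exactly from each $\pi_i$. Replace $\hat\theta_i$
by the average of $N=\lceil4n^2\ln(2nM/\delta)\rceil$ independent draws. Each
coordinate $Y$ of a draw is nonnegative and log-concave. The inequality
$e^{-v}\leq1-v+v^2/2$ for $v\geq0$ and Chernoff's method show that its average
falls below $(1-1/n)\E Y$ with probability at most
\[
\exp\Big(-\frac{N(\E Y)^2}{2n^2\,\E Y^2}\Big)
\leq e^{-N/(4n^2)}\leq\frac\delta{2nM}.
\]
So, with probability at least $1-\delta/2$, the output satisfies
$\theta'\geq(1-1/n)\bar\theta$ in every coordinate. Then
$R(\theta')\leq R(\bar\theta)-\ln(1-1/n)\leq R(\bar\theta)+2/n$.

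It remains to produce each draw within total variation distance $\delta/(2nN)$.
Let $\theta_0$ be the barycenter of the simplex and define
\[
F(\theta)=\prod_{k=1}^i\Big(\frac{f_\theta(X_k)}{f_{\theta_0}(X_k)}\Big)^{\beta/n},
\qquad
K=\{(\theta,v)\in\Theta\times\R^n:\|v\|_2\leq F(\theta)\}.
\]
The exponents sum to at most one, so $F$ is concave and $K$ is convex. Under the
uniform distribution on $K$, the density of $\theta$ is proportional to $F^n$, so
$\theta\sim\pi_i$. We have $F\leq M$ on $\Theta$, and $F\geq1/2$ on
$(\theta_0+\Theta)/2$. Hence $K$ contains the ball of radius $1/(2M)$ around
$(\theta_0,0)$ in its affine hull, and lies in the concentric ball of radius
$M+1$. Testing membership in $K$ takes $O(nM)$ operations, counting a power as one
operation. Hit-and-run therefore produces each draw in
$\mathrm{poly}(M,n,\ln(1/\delta))$ time.
\end{proof}

\end{document}
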